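\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A short proof for sampled threshold greedy under $k$-extendible system constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subsampling and decreasing thresholds are two standard ways to speed up greedy submodular maximization. The Sample Decreasing Threshold Greedy Algorithm (SDTGA) of Li, Shin and Tsourdos uses both. On a $k$-extendible system with $n$ elements and rank $r$, and for $0<\epsilon<p\leq\frac{1}{1+k}$, its expected approximation ratio is $p-\epsilon$ for monotone objectives and $p(1-p)-\epsilon$ for non-monotone ones, with $O(\frac{pn}{\epsilon}\ln\frac{r}{\epsilon})$ expected oracle calls. This paper gives a short, self-contained proof of that theorem. Earlier proofs pass to a second algorithm that tosses its coins adaptively, and follow a randomly changing copy of the optimum. We instead weight each element by the gain it would receive if it were put into the sample. This weight is independent of the element's own coin, so the guarantee follows by averaging one deterministic inequality.
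\end{abstract}

\section{Introduction}

Many selection problems ask for a feasible set that maximizes a function with diminishing returns. Mestre's $k$-extendible systems \cite{Mestre} model a wide range of feasibility conditions, including matchings and intersections of $k$ matroids. On these systems the greedy algorithm has ratio $\frac{1}{1+k}$ for monotone objectives \cite{FNW,CCPV}. Feldman et al.\ \cite{FHK17} showed that running it on a random sample preserves this ratio and also handles non-monotone objectives. Li et al.\ \cite{LST} obtained SDTGA by replacing the exact greedy step with the decreasing thresholds of \cite{BV}.

This paper concerns the proof of the main theorem of \cite{LST}. The related work is grouped below by proof technique.

$\bullet$ \textit{Deferred sampling:} The analysis in \cite{FHK17} and its journal version \cite{HKFK} is the closest earlier work. It introduces a second algorithm, which runs greedy on the whole ground set and tosses a coin for each element it considers. The two algorithms are shown to have the same output distribution. The second one maintains a copy of the optimum, whose expected loss is bounded at each step, conditionally on the past and according to whether the element considered lies in the copy. Li et al.\ \cite{LST} follow this plan, as does a recent proof for monotone functions on matroids \cite[Lemma A.1]{Joyce}. SDTGA fits the plan poorly, because all its thresholds are computed from the sample before any element is selected.

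$\bullet$ \textit{Deterministic exchange:} The classical analysis of greedy inserts the selected elements into an optimum one at a time, each displacing at most $k$ others \cite{Mestre,CCPV}. We use this argument in Lemma~\ref{lem:exchange}. A version with several disjoint solutions gives deterministic algorithms with ratio $\frac{k}{(1+k)^2}$ or close to it \cite{FHK23}, but does not analyze SDTGA.

$\bullet$ \textit{Adding one element to the sample:} Comparing a sample with the same sample plus one element is the idea behind backwards analysis \cite{Chan,GW}. In distributed submodular maximization, Barbosa et al.\ \cite{BENW} use the fact that whether greedy would select an added element does not depend on that element's coin. For secretary problems, Feldman and Zenklusen \cite{FZ}, following Ma et al.\ \cite{MTW}, take the gain of the added element as a surrogate weight. Their Lemma~4.5, proved by deferred sampling, is an analogue of our Lemma~\ref{lem:sampling}.

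It is natural to ask whether the theorem needs deferred sampling at all. We show that it does not. With surrogate weights $w$ of the kind just described, the output $S$ and an optimum $O$ satisfy
\begin{equation*}
(1-\epsilon)f(S\cup O)\leq w(O)+(k+1)\,w(S\setminus O)
\end{equation*}
for \emph{every} sample. Averaging multiplies the coefficient $k+1$ by $p$, which explains the condition $p\leq\frac{1}{1+k}$. The weights and the exchange argument are borrowed from the works above. Our contribution is to combine them in this inequality, which removes the second algorithm, the equivalence proof and all conditional expectations. Table~\ref{tab:comparison} compares the proofs.

\begin{table}[ht]
\caption{Proofs for Greedy Algorithms on a Random Sample}
\label{tab:comparison}
\centering
\begin{tabular}{|l|c|c|l|}
\hline
\textbf{Proof} & \textbf{Covers thresholds} & \textbf{Second algorithm} & \textbf{Treatment of the sample} \\ \hline
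\cite{FHK17,HKFK} & no & yes & conditioning at every step \\ \hline
\cite{LST} & yes & yes & case analysis at every step \\ \hline
This paper & yes & no & one identity (Lemma~\ref{lem:sampling}) \\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}

This section fixes the notation and proves the one standard fact that we need. The ground set $\N$ has $n\geq1$ elements, and $A+u$ stands for $A\cup\{u\}$.

\begin{definition}
(Marginal gain, submodularity, monotonicity) For $f:2^{\N}\to\mathbb{R}$, put $\Delta f(u|A)=f(A+u)-f(A)$. The function $f$ is \textit{submodular} if $\Delta f(u|A)\geq\Delta f(u|B)$ whenever $A\subseteq B$ and $u\notin B$. It is \textit{monotone} if no marginal gain is negative.
\end{definition}

\begin{definition}
\label{def:extendible}
($k$-extendible system) \cite{Mestre} Let $\I\subseteq2^{\N}$ be non-empty and closed under taking subsets. Its members are called \textit{independent}, and their largest size is the \textit{rank} $r$. The system is \textit{$k$-extendible} if, whenever $A\subseteq B\in\I$, $u\notin B$ and $A+u\in\I$, some $K\subseteq B\setminus A$ with $|K|\leq k$ satisfies $(B\setminus K)+u\in\I$.
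\end{definition}

As in \cite{LST}, the objective $f$ is submodular and non-negative with $f(\emptyset)=0$, and complexity is measured in oracle calls. We fix a set $O\in\I$ of maximum value.

The following claim is due to Buchbinder et al.\ \cite[Lemma 2.2]{BFNS}. It is used only for non-monotone objectives, and we include its proof for completeness.

\begin{claim}
\label{claim:union}
If a random set $S$ satisfies $\Pr[u\in S]\leq p$ for all $u\in\N$, then $\E[f(S\cup O)]\geq(1-p)f(O)$.
\end{claim}

\begin{IEEEproof}
List $\N\setminus O$ as $u_1,\dots,u_m$ so that $q_i=\Pr[u_i\in S]$ is non-increasing. Put $q_{m+1}=0$ and $O_i=O\cup\{u_1,\dots,u_i\}$. When the elements of $S\setminus O$ are added to $O$ in this order, $u_i$ gains at least $f(O_i)-f(O_{i-1})$ by submodularity. Hence
\begin{align*}
\E[f(S\cup O)]&\geq f(O)+\sum_{i=1}^m q_i\big(f(O_i)-f(O_{i-1})\big)\\
&=(1-q_1)f(O)+\sum_{i=1}^m(q_i-q_{i+1})f(O_i)\geq(1-p)f(O).
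\end{align*}
\end{IEEEproof}

\section{Algorithm and Analysis}

We first recall SDTGA and then prove its guarantee.

\subsection{Algorithm}

Algorithm~\ref{alg:sdtga} draws a sample $R$ and scans it repeatedly with a decreasing threshold. Each scan is called a \textit{pass}. We adopt two usual conventions: every singleton is independent (as in \cite{FHK23}), and scans follow an order of $\N$ fixed before sampling (as for ties in \cite{HKFK}). Both are implicit in \cite{LST}, and Remark~\ref{rem:conventions} shows that the theorem needs them.

\begin{algorithm}[H]
\caption{SDTGA \cite{LST}}
\label{alg:sdtga}
\textbf{Input:} $f,\N,\I,r,p,\epsilon$ \qquad \textbf{Output:} $S\in\I$
\begin{algorithmic}[1]
\State put each $u\in\N$ into $R$ independently with probability $p$
\State $S\gets\emptyset$; \ $d\gets\max_{u\in R}f(\{u\})$, with $d=0$ if $R=\emptyset$; \ $\theta\gets d$
\While{$d>0$ and $\theta\geq\epsilon d/r$}
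  \For{$u\in R\setminus S$, in the fixed order}
    \State \textbf{if} $S+u\in\I$ and $\Delta f(u|S)\geq\theta$ \textbf{then} $S\gets S+u$ \label{line:test}
  \EndFor
  \State $\theta\gets(1-\epsilon)\theta$
\EndWhile
\State \Return $S$
\end{algorithmic}
\end{algorithm}

The test $d>0$ only ensures termination. The pseudocode in \cite{LST} also discards an element once it is infeasible or its gain is below $\epsilon d/r$. Such an element can never pass line~\ref{line:test} later, so discarding it saves oracle calls and leaves the output unchanged. The analysis therefore covers both versions.

\subsection{Analysis}

\begin{theorem}
\label{thm:main}
Let $(\N,\I)$ be $k$-extendible and let $0<\epsilon<p\leq\frac{1}{1+k}$. SDTGA makes $O(\frac{pn}{\epsilon}\ln\frac{r}{\epsilon})$ oracle calls in expectation, and its output $S\in\I$ satisfies
\begin{equation*}
\E[f(S)]\geq
\begin{cases}
(1-\epsilon)\,p\,f(O) & \text{if $f$ is monotone},\\
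(1-\epsilon)\,p(1-p)\,f(O) & \text{in general}.
\end{cases}
\end{equation*}
In particular, it attains the ratios $p-\epsilon$ and $p(1-p)-\epsilon$ of \cite[Theorem 1]{LST}.
\end{theorem}

Consider the complexity first. Since $(1-\epsilon)^j\leq e^{-\epsilon j}$, there are at most $1+\frac1\epsilon\ln\frac r\epsilon$ passes. Each pass, like the computation of $d$, takes $O(|R|)$ calls. As $\E[|R|]=pn$, the bound follows.

We turn to the approximation ratio. The \textit{run on $T$} means Algorithm~\ref{alg:sdtga} executed with the set $T$ as its sample. From now on, $S$ and $d$ denote the output and the first threshold of the run on $R$. For every $u\in\N$, sampled or not, define
\begin{equation*}
w(u)=
\begin{cases}
\Delta f(u|A) & \text{if the run on $R+u$ adds $u$ to a current solution $A$},\\
0 & \text{if the run on $R+u$ does not select $u$},
\end{cases}
\end{equation*}
and write $w(X)=\sum_{u\in X}w(u)$. The weights are non-negative. For $u\in R$ the run on $R+u$ is the actual run. Thus $w$ vanishes on $R\setminus S$, and $w(S)=f(S)$ by telescoping.

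\begin{lemma}
\label{lem:sampling}
$\E[w(S\cap X)]=p\,\E[w(X)]$ for every fixed set $X\subseteq\N$.
\end{lemma}

\begin{IEEEproof}
We have $w(S\cap X)=\sum_{u\in X}\mathbf{1}[u\in R]\,w(u)$. The weight $w(u)$ is a function of $R+u$, so it is independent of the event $u\in R$, which has probability $p$.
\end{IEEEproof}

The other two lemmas hold for every sample $R$. A \textit{state} is a pair $(A,\theta)$ formed by the solution and the threshold at some moment of the run on $R$. This includes the final state $(S,\theta_*)$, reached when the loop has ended. If $d>0$, the first pass selects an element of gain $d$. Hence $d\leq f(S)$ in all cases, and the stopping rule gives
\begin{equation}
\label{eq:final}
r\theta_*\leq\epsilon d\leq\epsilon f(S).
\end{equation}

\begin{lemma}
\label{lem:threshold}
If $(A,\theta)$ is a state, $u\in\N\setminus S$ and $A+u\in\I$, then $\Delta f(u|S)\leq w(u)+\frac{\theta}{1-\epsilon}$.
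\end{lemma}

\begin{IEEEproof}
We may assume $\Delta f(u|S)>\frac{\theta}{1-\epsilon}$. It suffices to show that the run on $R+u$ adds $u$ to a subset of $S$, since submodularity then gives $w(u)\geq\Delta f(u|S)$.

If $f(\{u\})>d$, then $u$ alone meets the first threshold of that run, and it is added to $\emptyset$.

Otherwise the runs on $R$ and $R+u$ have the same thresholds, so they agree until $u$ is selected. Since $\theta<\Delta f(u|S)\leq f(\{u\})\leq d$, the run on $R$ completed a pass with threshold $\frac{\theta}{1-\epsilon}$ before reaching $(A,\theta)$. Its solutions during that pass were subsets of $A$, and against any such subset $u$ passes both tests of line~\ref{line:test}. So the run on $R+u$ selects $u$ in that pass or earlier, while its solution is still a subset of $S$.
\end{IEEEproof}

\begin{lemma}
\label{lem:exchange}
$(1-\epsilon)f(S\cup O)\leq w(O)+(k+1)\,w(S\setminus O)$.
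\end{lemma}

\begin{IEEEproof}
Start from $Q=O$ and insert the elements $s\in S\setminus O$ in the order of their selection. Since $(Q\cap S)+s\subseteq S$ is independent, Definition~\ref{def:extendible} lets us keep $Q$ independent by evicting at most $k$ elements of $Q\setminus S$ when $s$ is inserted. No element of $S$ is ever evicted.

Let $(A,\theta)$ be the state just before $s$ was selected, so that $\theta\leq w(s)$. Just before $s$ is inserted, $Q$ contains $A$. Hence each $u$ evicted by $s$ has $A+u\in\I$, and Lemma~\ref{lem:threshold} applies to $u$ with this state. The elements of $O\setminus S$ that are never evicted number at most $r$. They lie in the final $Q\supseteq S$, so Lemma~\ref{lem:threshold} applies to them with the state $(S,\theta_*)$. Therefore
\begin{align*}
f(S\cup O)&\leq f(S)+\sum_{u\in O\setminus S}\Delta f(u|S) &&\text{(submodularity)}\\
&\leq f(S)+w(O\setminus S)+\frac{k\,w(S\setminus O)+\epsilon f(S)}{1-\epsilon} &&\text{(Lemma~\ref{lem:threshold} and (\ref{eq:final}))}\\
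&\leq\frac{w(S)+w(O\setminus S)+k\,w(S\setminus O)}{1-\epsilon}. &&(f(S)=w(S),\ w\geq0)
\end{align*}
Finally, $w(S)+w(O\setminus S)=w(O)+w(S\setminus O)$.
\end{IEEEproof}

It remains to average over the sample.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Take expectations in Lemma~\ref{lem:exchange}, and apply Lemma~\ref{lem:sampling} first to $X=\N\setminus O$ and then to $X=\N$. Since $(k+1)p\leq1$,
\begin{equation*}
(1-\epsilon)\,\E[f(S\cup O)]\leq\E[w(O)]+(k+1)p\,\E[w(\N\setminus O)]\leq\E[w(\N)]=\frac{\E[f(S)]}{p}.
\end{equation*}
For monotone $f$ we have $f(S\cup O)\geq f(O)$. In general, $S\subseteq R$ and Claim~\ref{claim:union} give $\E[f(S\cup O)]\geq(1-p)f(O)$.
\end{IEEEproof}

The two remarks below are not used in the proof.

\begin{remark}
Lemma~\ref{lem:threshold} also settles two boundary cases that \cite{LST} passes over. Inequality (3) there bounds the gain of an evicted element by $\frac{\theta}{1-\epsilon}$. This can fail in the first pass, because an unsampled element may be worth much more than $d$; here $w(u)$ pays for it. Also, the stopping rule bounds the leftover gains by $\frac{\epsilon d}{(1-\epsilon)r}$, rather than by $\frac{\epsilon d}{r}$.
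\end{remark}

\begin{remark}
\label{rem:conventions}
The stated ratios fail if either convention is dropped. First take an additive $f$ with one feasible element of value $1$ and $m$ infeasible singletons of value $2/\epsilon$. The output is empty whenever one of the latter is sampled, so $\E[f(S)]\to0$ as $m\to\infty$.

Next let $\N$ consist of the vertices and edges of the complete graph on $m$ vertices. Call a set independent if its members are vertex-disjoint and at most one is an edge. This system is $3$-extendible. Take $f(A)=|A|$, so that $f(O)=m$, and let $p=\frac14$ and $\epsilon=\frac1{2m}$. With probability $1-o(1)$ the sample contains an edge together with both its ends. An order chosen after sampling can scan this edge first, which gives $\E[f(S)]\leq pm-1+o(1)<(p-\epsilon)m$ for large $m$.
\end{remark}

\section{Conclusions}

The guarantee of SDTGA, over its whole range of parameters, follows from the classical exchange argument once each element is weighted by the gain it would receive if sampled. The exchange is carried out after the run and involves no probability. Apart from Claim~\ref{claim:union}, the approximation analysis uses randomness only through the independence of an element's weight from its own coin.

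\end{document}
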